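\documentclass{article}
\usepackage{fullpage,parskip,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Cube-Root Regret for Contextual Recommendation\\ with Arbitrary Users and Predictable Contexts}
\author{Claude}
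\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual recommendation, a learner picks an action from a menu in $\R^d$, sees which action a user takes, and tries to match the user's hidden linear utility.
Against users who may act arbitrarily, the known regret bounds grow as $\sqrt T$ over $T$ rounds.
We show that this rate can be forced only by unpredictable menus.
If the menus form an arbitrary sequence known in advance, or follow any known exogenous process, regret $O((dT)^{1/3})$ is attainable against every user.
More generally, suppose that the menus are chosen adaptively and deviate from the learner's model of them by a total Kullback--Leibler divergence of at most $I$.
We prove that the minimax expected regret is
\[
\Theta\Big(\min\big\{\sqrt T,\ T^{1/3}\big(d(d+I)\big)^{1/6}\big\}\Big)
\]
for all $d\ge2$, $T\ge1$, and $I\ge0$, and that one strategy attains it without knowing $I$.
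This strategy is not computationally efficient.
For i.i.d.\ menus with an unknown law, we give a polynomial-time algorithm whose regret has the optimal cube-root dependence on the user's cumulative suboptimality, up to logarithmic factors.
\end{abstract}

\section{Introduction}
Systems that learn from human decisions cannot count on those decisions being optimal.
A dispatcher or a physician may err, change habits, or react to the system's advice.
The situations in which they decide are often much easier to model: timetables are published, and prices and traffic can be forecast.
\emph{Contextual recommendation}, also called online inverse linear optimization~\cite{BPS,BFL,Gollapudi}, is a natural model in which to ask how much such knowledge is worth.

In round $t$, the learner sees a menu $\X_t\subseteq\R^d$, recommends $\hat x_t\in\X_t$, and then observes the user's action $x_t\in\X_t$.
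For a hidden utility vector $u$, the regret is $R_T(u)=\sum_{t=1}^T\ip{u}{x_t-\hat x_t}$.
For an optimal user, the minimax regret is now known to be $\Theta(\sqrt d)$ when $T\ge d$~\cite{SakaueB,Gupta,Zhou}.
For an arbitrary user, the perceptron guarantees $\sqrt T$.

Sakaue~\cite{SakaueA} showed that a second-order perceptron, CoRectron, has regret growing as the square root of the user's cumulative suboptimality $\Delta$.
The bound was later improved to $O(\sqrt d+d^{1/4}\sqrt\Delta)$~\cite{SakaueC}, which is still of order $\sqrt T$ for a user who errs at a constant rate.
Two features of \cite{SakaueA} suggest that the square root may be avoidable.
Its experiments, in which menus are drawn independently of the play, show no growth with $\Delta$.
Its analysis also discards a negative term that is small only when the menu has a near-tie at the learner's current estimate.
The user controls $x_t$, but she cannot create such ties.
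This leads to our question: \emph{can predictable menus reduce the regret against a completely unpredictable user, and by how much?}

\begin{table}[t]
\centering
\caption{Minimax expected regret against arbitrary users, for $d\ge2$ and $T\ge d^2$. The last row assumes expected cumulative suboptimality at most $\Delta\in[\sqrt d,T/\sqrt d]$. The previous bounds do not use any structure of the menus.}
\medskip
\begin{tabular}{lll}
\toprule
Menus & Previous upper bound & This paper\\
\midrule
Any sequence known in advance & $O(\sqrt T)$ & $\Theta((dT)^{1/3})$\\
Any known exogenous process & $O(\sqrt T)$ & $\Theta((dT)^{1/3})$\\
Adaptive, within divergence $I$ of a model & $O(\sqrt T)$ & $\Theta(\min\{\sqrt T,T^{1/3}(d(d+I))^{1/6}\})$\\
I.i.d.\ with unknown law & $O(d^{1/4}\sqrt\Delta)$ \cite{SakaueC} & $\widetilde\Theta((d\Delta)^{1/3})$, in polynomial time\\
\bottomrule
\end{tabular}
\label{tab:rates}
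\end{table}

\subsection{Our contributions}
We answer the question up to universal constants (Table~\ref{tab:rates}). Define
\[
\rho(d,T,I)\coloneqq\min\big\{\sqrt T,\ T^{1/3}(d(d+I))^{1/6}\big\}.
\]
\begin{enumerate}[leftmargin=*]
\item \textbf{Cube-root regret.} For every probabilistic model of the menus, we construct a strategy with regret $O((dT)^{1/3})$ against every user when the model is correct (Theorem~\ref{thm:template}). We assume no independence, stationarity, margin, or smoothness. The model may be a single worst-case sequence.
\item \textbf{Robustness to model error.} The same strategy has regret at most $18\rho(d,T,I)$ when adaptively chosen menus deviate from the model by divergence $I$ (Theorem~\ref{thm:robust}). In fixed dimension, any sublinear $I$ therefore gives regret $o(\sqrt T)$. A version of the bound holds for individual sequences.
\item \textbf{Matching lower bound.} The rate $\rho(d,T,I)$ is optimal in all three parameters (Theorem~\ref{thm:lower}).
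\item \textbf{An efficient algorithm for i.i.d.\ menus.} Without knowing their law, a polynomial-time learner attains regret $\widetilde O(\sqrt d+(d\Delta)^{1/3})$ (Theorem~\ref{thm:iid}).
\end{enumerate}

\textbf{Our core idea: splitting the cumulative residual.}
As in \cite{SakaueA}, we control the vector $\sum_t(x_t-\hat x_t)$, which bounds the regret for all $u$ at once.
There are two ways to bound the growth of a potential of this vector.
A quadratic potential grows by at most a constant at every point, by the perceptron's sign condition.
An arbitrary convex potential can grow by much more, but we show that it need not grow at all outside a set of small measure.
We write the vector as a sum of two parts and give one part each kind of potential.
The resulting backward recursion obeys both bounds: it grows by at most a constant, and only on a small set.
Convexity then turns small average growth into small growth at every point.

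\textbf{Organization.}
Section~\ref{sec:setting} defines the model.
Section~\ref{sec:method} gives the strategy and a template bound, from which Section~\ref{sec:robust} derives the regret guarantees.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:iid} presents the efficient algorithm.

\subsection{Related work}
B\"armann et al.~\cite{BPS} obtained $O(\sqrt T)$ regret; see also the preference perceptron~\cite{SJ}.
For optimal users, the regret was reduced to logarithmic in $T$~\cite{BFL,Gollapudi,STBO,SakaueA}, then to $O(d)$~\cite{Cai} and $O(\sqrt d)$~\cite{SakaueB,Gupta,Zhou}.
The bounds for suboptimal users in \cite{STBO,SakaueA,SakaueC} allow adversarial menus and grow as $\sqrt\Delta$.
Keeping a sum of residuals small is an instance of approachability~\cite{Blackwell} and of gradient equilibrium~\cite{AJT}, and it resembles the balancing games of \cite{Spencer,Barany}.

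Online learning has been studied with contexts that are known in advance~\cite{BKM}, i.i.d.~\cite{LM}, or predicted~\cite{RT}.
In agnostic classification, random labels force regret of order $\sqrt T$ in all these models, whereas here knowledge of the contexts changes the exponent.
Optimistic methods~\cite{RS} exploit predictable gradients, which in our problem would require predicting the user.

The closest mathematical antecedent is the maximum overhang theorem of Paterson et al.~\cite{Overhang}.
They show that spreading mass to distance $r$ on a line, by mean-preserving moves within unit intervals, takes $\Omega(r^3)$ moves.
For two-action menus and potentials that are nonlinear in only one coordinate, our minimax operator acts on the second derivative as such a move.
Their proof compares the second moment of a distribution with its spread, and ours uses a different argument.

We also borrow several techniques.
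Backward recursion on potentials follows the relaxation framework~\cite{RSS}, and composing inf- and sup-convolutions goes back to Lasry and Lions~\cite{LL}.
Lemma~\ref{lem:rare} is in the spirit of the Aleksandrov--Bakelman--Pucci contact-set argument.
The lower bounds use the martingale of posteriors from games with incomplete information~\cite{AM}.
The efficient algorithm is related to the log-concave density updates of \cite{PPS}.

\section{Problem setting and background}\label{sec:setting}
In round $t=1,\dots,T$, the environment reveals a context $z_t$ in a standard Borel space.
The context determines a nonempty compact menu $\X_t=\X(z_t)\subseteq\R^d$ through a known measurable map; it may simply be the menu itself.
The learner chooses a distribution on $\X_t$, with mean $\bar x_t\in\conv\X_t$, and draws $\hat x_t$ from it.
We describe this as \emph{playing} $\bar x_t$.
The user then reveals $x_t\in\X_t$, chosen by an arbitrary, possibly randomized rule that may depend on everything observed so far.
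The vector $u$ is fixed before play.
Norms are Euclidean, logarithms are natural, and all implicit constants are universal.
All optimizers are selected measurably.

\begin{assumption}
Every menu has diameter at most $1$, and $\norm u\le1$.
\end{assumption}

\textbf{Predictability.}
The learner has a \emph{model} $Q$, a law on context sequences with conditional laws $Q_t(\cdot\mid z_{<t})$.
The model says nothing about the user.
The actual context $z_t$ is drawn from a law $P_t$ that may depend on all past contexts, recommendations, and user actions.
The \emph{model error} is
\[
I_T\coloneqq\sum_{t=1}^T\E\,\KL\big(P_t\,\|\,Q_t(\cdot\mid z_{<t})\big).
\]
We say that the contexts \emph{follow} $Q$ if $P_t=Q_t(\cdot\mid z_{<t})$ for all $t$.
The minimax regret is
\[
\mathfrak R(d,T,I)\coloneqq\sup_{\X(\cdot),\,Q}\ \inf_{\text{learner}}\ \sup_{\substack{u,\ \text{environment}\\ I_T\le I}}\E R_T(u).
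\]

\textbf{The shortfall and the perceptron.}
Define the \emph{shortfall} $\xi_t\coloneqq\sum_{s\le t}(x_s-\bar x_s)$.
Since $\hat x_t-\bar x_t$ has conditional mean zero,
\begin{equation}\label{eq:shortfall}
\E R_T(u)=\E\ip u{\xi_T}\le\E\norm{\xi_T}.
\end{equation}
A \emph{perceptron step} plays $\bar x_t\in\argmax_{x\in\X_t}\ip{\xi_{t-1}}x$.
It satisfies the sign condition $\ip{\xi_{t-1}}{x_t-\bar x_t}\le0$, and hence $\norm{\xi_t}^2\le\norm{\xi_{t-1}}^2+1$.

\section{The Foresight Perceptron}\label{sec:method}

\subsection{Algorithm description}
Let $q(a)\coloneqq\norm a^2/2$.
For a menu $X$ and a convex function $\Phi\colon\R^d\to\R$, define
\begin{align*}
\OO_X\Phi(a)&\coloneqq\min_{\bar x\in\conv X}\ \max_{x\in X}\ \Phi(a+x-\bar x),\\
\MM\Phi(\xi)&\coloneqq\min_{a+b=\xi}\ \{\Phi(a)+q(b)\},\\
\BB_X\Phi(a)&\coloneqq\sup_{b\in\R^d}\ \{\OO_X\MM\Phi(a+b)-q(b)\}.
\end{align*}
The operator $\OO_X$ gives the value of one round with terminal cost $\Phi$.
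The Moreau envelope $\MM\Phi$ splits the shortfall into two parts.
The function $\BB_X\Phi$ is the smallest one whose envelope dominates $\OO_X\MM\Phi$.

The strategy works in blocks.
Within a block of planned length $L$, we number the rounds $1,\dots,L$ and write $\xi_0$ for the shortfall at its start.
The model remains conditioned on the contexts of earlier blocks.
Planned rounds beyond the horizon have the menu $\{0\}$.
Set $\eta\coloneqq(d/L^2)^{1/3}$, so that $d/\eta=(dL)^{2/3}$, and define
\begin{equation}\label{eq:recursion}
\Phi_L\coloneqq q,\qquad
\Phi_{t-1}(a)\coloneqq\frac1\eta\log\E_{z_t\sim Q_t}\exp\big(\eta\,\BB_{\X_t}\Phi_t(a)\big).
\end{equation}
The function $\Phi_t$ depends only on the contexts up to round $t$.
For a known sequence of menus, the recursion is simply $\Phi_{t-1}=\BB_{\X_t}\Phi_t$.
Algorithm~\ref{alg:main} follows these potentials and starts a shorter block whenever they become unexpectedly large.

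\begin{algorithm}[t]
\caption{Foresight Perceptron}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$ and model $Q$; execution stops after $T$ rounds in total
\For{block $k=1,2,\dots$}
\If{$k>T/d^2$} take perceptron steps in all remaining rounds and stop
\EndIf
\State Set $L\gets\lceil2T/k\rceil$ and $\eta\gets(d/L^2)^{1/3}$, and define $\Phi_0,\dots,\Phi_L$ by \eqref{eq:recursion}
\For{$t=1,\dots,L$}
\State Observe $z_t$ and set $V_t\gets\OO_{\X_t}\MM\Phi_t(\xi_{t-1})$
\If{$V_t\le\norm{\xi_0}^2/4+8d/\eta$} play a point $\bar x_t$ attaining the minimum that defines $V_t$
\Else{} take a perceptron step and \emph{abort} the block
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Template regret bound}
Let $N$ be the number of blocks started, counting the final perceptron phase as a block if it occurs.

\begin{theorem}[Template bound]\label{thm:template}
For all contexts and user actions, Algorithm~\ref{alg:main} satisfies
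\begin{equation}\label{eq:template}
\norm{\xi_T}\le15\min\big\{\sqrt T,\ (dT)^{1/3}N^{1/6}\big\}.
\end{equation}
If the contexts follow $Q$, then $\Pr(N>n)\le e^{-dn}$ for every user and every integer $n\ge0$.
\end{theorem}
\begin{proof}
Consider a block with $k\le T/d^2$, so that $d\le L\le3T/k$.
We use the block potential inequalities
\begin{equation}\tag{BPI}\label{eq:bpi}
\Phi_t\ge q\quad(0\le t\le L),\qquad \Phi_0\le q+4d/\eta,
\end{equation}
which are proved in Lemma~\ref{lem:block} below.
Put $V_0\coloneqq\MM\Phi_0(\xi_0)$.
Since $\MM q=\norm\cdot^2/4$, we have $V_0\le\norm{\xi_0}^2/4+4d/\eta$.
For $t=0$ and for every round without an abort,
\begin{equation}\label{eq:sandwich}
\norm{\xi_t}^2/4\le\MM\Phi_t(\xi_t)\le V_t\le\norm{\xi_0}^2/4+8d/\eta.
\end{equation}
An aborting round adds at most $1$ to the squared shortfall.
The block therefore adds at most $32d/\eta+1\le33(3dT/k)^{2/3}$.
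Summing over $k\le\min\{N,T/d^2\}$ gives at most $206\min\{T,(dT)^{2/3}N^{1/3}\}$.
The final perceptron phase adds at most $T$.
It occurs only if $N>T/d^2$, in which case this minimum equals $T$.
This proves \eqref{eq:template}.

Now suppose that the contexts follow $Q$.
Let $\xi_{t-1}=a+b$ be the optimal split in $\MM\Phi_{t-1}(\xi_{t-1})$; it is determined before $z_t$ is drawn.
The definition of $\BB$ gives $V_t\le\BB_{\X_t}\Phi_t(a)+q(b)$.
As long as the block has not been aborted, \eqref{eq:recursion} and \eqref{eq:sandwich} yield
\[
\E\big[e^{\eta V_t}\mid\text{history before round }t\big]\le e^{\eta(\Phi_{t-1}(a)+q(b))}=e^{\eta\MM\Phi_{t-1}(\xi_{t-1})}\le e^{\eta V_{t-1}}.
\]
Thus $e^{\eta V_t}$, stopped at an abort, is a nonnegative supermartingale.
An abort requires $V_t>V_0+4d/\eta$, so its probability given the earlier blocks is at most $e^{-4d}$.

If $N>n\ge1$, the first $n$ blocks use fewer than $T$ rounds, and each has planned length at least $2T/n$.
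Hence at least $n/2$ of them are aborted.
A union bound over the set of aborted blocks gives $\Pr(N>n)\le2^ne^{-2dn}\le e^{-dn}$.
\end{proof}

\subsubsection{The potential grows by at most a constant}
\begin{lemma}\label{lem:step}
If $\Phi\colon\R^d\to\R$ is convex and $\Phi\ge q$, then $\BB_X\Phi$ is convex and
\[
q\le\BB_X\Phi\le\min\{\Phi+\tfrac12,\ \OO_X\Phi\}.
\]
\end{lemma}
\begin{proof}
Suprema and partial minimization over convex sets preserve convexity, so all three operators do.
Each $\bar x\in\conv X$ is an average of points of $X$, so Jensen's inequality gives $\OO_X\MM\Phi\ge\MM\Phi\ge\norm\cdot^2/4$.
Taking $b=a$ in the definition of $\BB_X$ gives $\BB_X\Phi\ge q$.

For the upper bounds, fix $a$ and $b$.
First assign the residual to the quadratic part.
With $\bar x\in\argmax_{x\in X}\ip bx$, the sign condition gives, for every $x\in X$,
\[
\MM\Phi(a+b+x-\bar x)\le\Phi(a)+q(b+x-\bar x)\le\Phi(a)+q(b)+\tfrac12.
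\]
Next assign it to the other part.
With $\bar x$ attaining $\OO_X\Phi(a)$, we have, for every $x\in X$,
\[
\MM\Phi(a+b+x-\bar x)\le\Phi(a+x-\bar x)+q(b)\le\OO_X\Phi(a)+q(b).
\]
In both displays, maximize over $x$, subtract $q(b)$, and take the supremum over $b$.
\end{proof}

\subsubsection{The potential grows only on a small set}
By Lemma~\ref{lem:step}, $\BB_X\Phi$ can exceed $\Phi$ only on the set $H_X\coloneqq\{a:\OO_X\Phi(a)>\Phi(a)\}$.
The next lemma shows that this set is small under slowly varying weights, whatever $\Phi$ and $X$ are.

\begin{lemma}\label{lem:rare}
Let $\Phi\colon\R^d\to\R$ be convex, let $X$ be compact with $0\in X$, and let $\eta\ge0$.
Let $\varphi,r\colon\R^d\to[0,\infty)$ be measurable and satisfy $\varphi(y+x)\ge(1-r(y))\varphi(y)$ for all $y\in\R^d$ and $x\in X$.
If $g\coloneqq e^{\eta\Phi}\varphi$ is integrable, then
\[
\int_{H_X}g\le\int_{\R^d}rg.
\]
\end{lemma}
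\begin{proof}
Suppose first that $X$ is finite, and order its elements.
Let $x(y)$ be the first maximizer of $x\mapsto\Phi(y+x)$ over $X$, and put $S(y)\coloneqq y+x(y)$.
Choosing $\bar x=x(y)$ shows that
\[
\OO_X\Phi(S(y))\le\max_{x\in X}\Phi(y+x)=\Phi(S(y)).
\]
Thus the image of $S$ avoids $H_X$.

We claim that $S$ is injective.
Suppose that $y+x=y'+x'=a$, where $x=x(y)$ and $x'=x(y')$.
Then $\Phi(y+x')\le\Phi(a)$ and $\Phi(y'+x)\le\Phi(a)$.
The midpoint of $y+x'$ and $y'+x$ is $a$, so convexity forces equality in both.
Hence $x$ and $x'$ are both maximizers at $y$ and at $y'$.
The ordering gives $x=x'$, and so $y=y'$.

The map $S$ is injective and is a translation on each of finitely many Borel sets, so it preserves Lebesgue measure.
Since $0\in X$, we have $\Phi(S(y))\ge\Phi(y)$, and thus $g(S(y))\ge(1-r(y))g(y)$.
Therefore
\[
\int_{\R^d\setminus H_X}g\ge\int_{\R^d}g(S(y))\,dy\ge\int_{\R^d}(1-r)g,
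\]
which is the claim for finite $X$.

For compact $X$, take finite sets $X_n\subseteq X$ that contain $0$ and converge to $X$ in Hausdorff distance.
By continuity of $\Phi$, we have $\OO_{X_n}\Phi\to\OO_X\Phi$ pointwise.
Hence $H_X\subseteq\liminf_nH_{X_n}$, and Fatou's lemma completes the proof.
\end{proof}

\subsubsection{Block potential inequalities}
\begin{lemma}\label{lem:block}
If $L\ge d$, the functions defined by \eqref{eq:recursion} are finite and convex and satisfy \eqref{eq:bpi}.
\end{lemma}
\begin{proof}
By H\"older's inequality, the logarithmic average in \eqref{eq:recursion} preserves convexity.
Lemma~\ref{lem:step} and backward induction then show that $\Phi_t$ is convex and $q\le\Phi_t\le q+(L-t)/2$.

It remains to bound $\Phi_0(a)$ for a fixed $a\in\R^d$. Define
\[
\kappa_t\coloneqq(2L-t)\eta^2,\qquad
Z_t\coloneqq\int_{\R^d}\exp\big(\eta(\Phi_t(y)-q(y))-\kappa_t\norm{y-a}\big)\,dy<\infty.
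\]
Fix the contexts through round $t$.
The operators do not change when the menu is translated, so we may assume that $0$ is a maximizer of $\ip a\cdot$ on $\X_t$.
Then, for all $x\in\X_t$,
\[
q(y+x)-q(y)\le\ip{y-a}x+\tfrac12\le\norm{y-a}+\tfrac12.
\]
Consequently, Lemma~\ref{lem:rare} applies to $\Phi_t$ with
\[
\varphi(y)=e^{-\eta q(y)-\kappa_{t-1}\norm{y-a}},\qquad r(y)=\eta\norm{y-a}+\eta/2+\kappa_0.
\]
Since $\eta\le1$, we have $e^{\eta/2}\le1+\eta$.
Lemmas~\ref{lem:step} and~\ref{lem:rare} give
\[
\int e^{\eta\BB_{\X_t}\Phi_t}\varphi
\le\int(1+\eta\mathbf 1_{H_{\X_t}})e^{\eta\Phi_t}\varphi
\le\int(1+\eta r)e^{\eta\Phi_t}\varphi
\le\int e^{\eta r}e^{\eta\Phi_t}\varphi
=e^{\eta^2/2+\eta\kappa_0}Z_t.
\]
By \eqref{eq:recursion}, the average of the left side over $z_t\sim Q_t$ is $Z_{t-1}$.
We have $L\eta^2\le d$ and $L\eta\kappa_0=2d$, so iteration gives
\[
Z_0\le e^{5d/2}Z_L=e^{5d/2}\,2^d\int e^{-\kappa_0\norm{y-a}}\,dy.
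\]
Let $Y$ have density proportional to $e^{-\kappa_0\norm{y-a}}$.
The last display and Jensen's inequality imply $\E(\Phi_0-q)(Y)\le3.2\,d/\eta$.
Moreover, $\E Y=a$ and $\E\norm{Y-a}^2=d(d+1)/\kappa_0^2=(d+1)/(4\eta)$.
By convexity of $\Phi_0$,
\[
\Phi_0(a)\le\E\Phi_0(Y)\le q(a)+\frac{d+1}{8\eta}+\frac{3.2\,d}\eta\le q(a)+\frac{4d}\eta.\qedhere
\]
\end{proof}

\section{Robustness to model error}\label{sec:robust}
The exponential tail in Theorem~\ref{thm:template} lets us drop the assumption that the model is correct, with no change to the strategy.

\begin{theorem}[Main regret bound]\label{thm:robust}
For every model $Q$, every environment, and every $u$, Algorithm~\ref{alg:main} satisfies
\[
\E R_T(u)\le\E\norm{\xi_T}\le18\,\rho(d,T,I_T).
\]
Moreover, for every context sequence $z_{1:T}$ to which $Q$ assigns positive mass, and for all user actions,
\[
\norm{\xi_T}\le15\,\rho\big(d,T,\log(1/Q(z_{1:T}))\big).
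\]
\end{theorem}
\begin{proof}
Let $P$ be the law of the whole transcript.
Let $\widetilde P$ be its law when the contexts follow $Q$ and the learner and the user keep their conditional rules.
The chain rule gives $\KL(P\|\widetilde P)=I_T$.
By Theorem~\ref{thm:template}, under $\widetilde P$ the variable $d(N-1)$ is stochastically dominated by a standard exponential variable.
Hence $\E_{\widetilde P}e^{d(N-1)/2}\le2$.
The variational inequality $\E_Pf\le\KL(P\|\widetilde P)+\log\E_{\widetilde P}e^f$ now gives
\[
\E_PN\le1+2(I_T+\log2)/d\le2.4\,(1+I_T/d).
\]
The first claim follows from \eqref{eq:shortfall}, \eqref{eq:template}, and Jensen's inequality.

For the second claim, the contexts and user actions determine all the $\bar x_t$, and hence a value $n$ of $N$.
Consider a user who takes the given actions as long as the contexts agree with $z_{1:T}$.
Theorem~\ref{thm:template} gives $Q(z_{1:T})\le\Pr(N\ge n)\le e^{-d(n-1)}$.
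Substituting the resulting bound on $n$ into \eqref{eq:template} proves the claim.
\end{proof}

\textbf{Examples.}
In each of the following cases, the user is unrestricted.
\begin{itemize}[leftmargin=*]
\item If the menus are announced in advance, take $Q$ to be a point mass. Then $\norm{\xi_T}\le15(dT)^{1/3}$ for every sequence of menus.
\item If the contexts follow an unknown member of a family of $M$ processes, take $Q$ to be the uniform mixture. Then $I_T\le\log M$.
\item Suppose that $z_t\sim\Nor(f_t(z_{<t})+b_t,\Id)$, where $f_t$ is known and an adversary chooses $b_t$ after watching the earlier play. The model that ignores $b_t$ has $I_T=\frac12\sum_t\E\norm{b_t}^2$.
\item Fix a prefix-free code for context sequences, and let $Q$ give mass at least $2^{-\ell}$ to each sequence of code length $\ell$. Then $\norm{\xi_T}\le15\rho(d,T,\ell)$. In fixed dimension, an adversary needs $\Omega(T)$ bits of menus to force a shortfall of order $\sqrt T$.
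\end{itemize}

\begin{remark}[Deterministic recommendations]
Randomization can be removed at the cost of a factor $d+1$.
Run the algorithm on the menus $\conv\X_t$.
By Carath\'eodory's theorem, $\bar x_t=(\hat x_t+dx_t')/(d+1)$ for some $\hat x_t\in\X_t$ and $x'_t\in\conv\X_t$.
Recommend $\hat x_t$, and report $(x_t+dx'_t)/(d+1)$ to the algorithm as the user's action.
Then $\max_{\norm u\le1}R_T(u)=(d+1)\norm{\xi_T}$.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}
Write $h_X(w)\coloneqq\max_{x\in X}\ip wx$.
The user's suboptimality in round $t$ is $\delta_t(u)\coloneqq h_{\X_t}(u)-\ip u{x_t}$, and $\Delta_T(u)\coloneqq\sum_t\delta_t(u)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge2$ and $T\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $I\ge0$, we have $\mathfrak R(d,T,I)=\Theta(\rho(d,T,I))$. For $I=0$, the lower bound holds both for some known i.i.d.\ law and for some known sequence of menus.
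\item For $\sqrt d\le\Delta\le T/\sqrt d$, there is a known i.i.d.\ law on menus of at most two actions with the following properties. All users and all $u$ satisfy $\E\Delta_T(u)\le\Delta$, and every learner has $\E R_T(u)=\Omega((d\Delta)^{1/3})$ for some user and some $u$.
\end{enumerate}
\end{theorem}

The hard user waits for a near-tie and breaks it in a way that reveals a little about $u$.
Write actions as $(c,y)\in\R\times\R^m$.
For $v\in\R^m$ and an orthogonal projection $\Pi$, a \emph{$\tau$-tie} in a menu is a pair $(c,y),(c',y')$ such that both actions are within $\tau$ of optimal for $(1,v)$ and $\norm{\Pi(y-y')}\ge1/2$.
A law on finite menus is \emph{$(\tau,p)$-tied} if, whenever $\norm v\le3$ and $\operatorname{rank}\Pi\ge m/2$, the menu contains a $\tau$-tie with probability at least $p$.
The next two lemmas ignore the normalization of $u$ and of the menus, which we restore afterwards.

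\begin{lemma}\label{lem:signal}
Let $J\ge1$ be an integer and $\gamma=(Jm)^{-1/2}$.
Let $\theta=\gamma\sum_{i=1}^JG_i$ with independent $G_i\sim\Nor(0,\Id_m)$, and let $u=(1,o+\theta)$ for a known $o$ with $\norm o\le1$.
Draw $L$ bounded menus i.i.d.\ from a $(\gamma/10,p)$-tied law, independently of the $G_i$.
There is a user, knowing the $G_i$, against whom every learner has
\[
\E R_L(u)\ge\tfrac1{44}\min\{1/\gamma,\ pL\gamma\}.
\]
The same bound holds for some fixed sequence of menus known to the learner.
\end{lemma}
\begin{proof}
The user sends at most $n=J\lceil m/2\rceil\ge1/(2\gamma^2)$ signals, using each $G_i$ for $\lceil m/2\rceil$ consecutive signals.
Before a round, let $v$ be the conditional mean of $o+\theta$ given the past menus and signals.
Let $\Pi$ project onto the orthogonal complement of the directions already used with the current $G_i$; its rank is at least $m/2$.

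Suppose that signals remain, $\norm v\le3$, and the menu contains a $\gamma/10$-tie.
The user selects a tie by a fixed rule and sets $e=\Pi(y-y')/\norm{\Pi(y-y')}$.
Her signal is the sign $\sigma$ of $\ip{G_i}e$.
She takes $(c,y)$ if $\sigma=1$ and $(c',y')$ otherwise.
In every other round she takes a maximizer for $(1,v)$, chosen by a fixed rule.

Condition on all the menus, the learner's random seed, and the earlier signals.
These determine the learner's action, whose conditional expected utility is at most $h\coloneqq h_{\X_t}(1,v)$.
A round without a signal therefore has nonnegative conditional expected regret.
By induction, $\Pi G_i$ is conditionally a standard Gaussian on the range of $\Pi$, independent of $(\Id-\Pi)G_i$ and of the other $G_j$.
So a signal is a fair sign, and it changes $v$ to $v+\sigma\gamma\sqrt{2/\pi}\,e$.
In a round with a signal, the user's conditional expected utility is at least
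\[
h-\frac\gamma{10}+\frac\gamma2\sqrt{\frac2\pi}\,\ip e{y-y'}\ge h+\frac\gamma{11}.
\]
If $\nu$ is the total number of signals, it follows that $\E[R_L(u)\mid\text{menus}]\ge\frac\gamma{11}\E[\nu\mid\text{menus}]$.

In every round, $\E\norm{v-o}^2\le\E\norm\theta^2=1$, so $\Pr(\norm v>3)\le1/4$.
The probability that no signals remain is at most $\E\nu/n$.
The new menu is independent of the past, so $\E\nu\ge pL(3/4-\E\nu/n)$.
Hence $\E\nu\ge\min\{n/2,pL/4\}$, which gives the bound.
Since $\nu$ does not depend on the learner, we can also fix a sequence with $\E[\nu\mid\text{menus}]\ge\E\nu$.
\end{proof}

\begin{lemma}\label{lem:ties}
For every $m\ge1$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Some law on finite subsets of $\{|c|\le28,\ \norm y\le7\}$ is $(\tau,m\tau/(32e^4))$-tied for all $\tau\le1/m$.
\item The menu $\{(0,0),(c,y)\}$, with $c$ uniform on $[-10/\sqrt m,10/\sqrt m]$ and $y$ independently uniform on the unit sphere, is $(\tau,\sqrt m\,\tau/45)$-tied for all $\tau\le1/\sqrt m$.
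\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:ties}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound in (i) is Theorem~\ref{thm:robust}.
Our instances lie in a ball of radius $50$ in $\R^{1+m}\subseteq\R^d$, and $u$ is a function of hidden Gaussian vectors with $\E\norm u\le\sqrt2$.
Suppose that a learner has $\E R_T(u)\ge r>0$.
Then some realization of the Gaussians gives conditional expected regret at least $r\norm u/\sqrt2$.
Fixing this realization, normalizing $u$, and dividing the menus by $100$ gives a legal instance with regret $\Omega(r)$.

\emph{One block.}
Given $L\ge1$, set $m=\min\{d-1,\lfloor\sqrt L\rfloor\}$ and $J=\lceil(mL)^{2/3}/m\rceil$.
Then $(mL)^{2/3}\le\gamma^{-2}\le2(mL)^{2/3}$ and $\gamma\le1/m$.
Lemmas~\ref{lem:signal} and~\ref{lem:ties}(a) give regret
\begin{equation}\label{eq:oneblock}
\Omega\big(\min\{1/\gamma,\ mL\gamma^2\}\big)=\Omega\big((mL)^{1/3}\big)=\Omega\big(\min\{\sqrt L,(dL)^{1/3}\}\big).
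\end{equation}
With $L=T$, this proves both statements for $I=0$.

\emph{Many blocks.}
Set $K=\min\{T,\max\{1,\lfloor I/(12d)\rfloor\}\}$.
If $K=1$, the one-block bound suffices, so assume $K\ge2$.
We use $K$ blocks of length $L=\lfloor T/K\rfloor$, and singleton menus in the leftover rounds.
Take independent copies $\theta^1,\dots,\theta^K$ of the one-block vector $\theta$, and put
\[
S_k=\sum_{j<k}\theta^j,\qquad u=(1,S_{K+1}/\sqrt K).
\]
Let $\widetilde S_k$ be a nearest point to $S_k$ in $m^{-1/2}\mathbb Z^m$, so that $o_k=S_k-\widetilde S_k$ has norm at most $1/2$.
Call block $k$ \emph{active} if $\norm{S_k}^2\le4K$ and $\sum_{j<k}\norm{\theta^j}^2\le4K$.
By Markov's inequality, each block is active with probability at least $1/2$.

Inactive blocks have singleton menus.
In an active block, draw fresh menus from Lemma~\ref{lem:ties}(a) and apply the bijection
\[
(c,y)\mapsto\big((c-\ip{\widetilde S_k}y)/\sqrt K,\ y\big).
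\]
The image has norm less than $50$, and its utility is
\[
K^{-1/2}\Big(c+\ip{o_k+\theta^k}y+\sum_{j>k}\ip{\theta^j}y\Big).
\]
The user acts as in Lemma~\ref{lem:signal} with $o=o_k$ and $\theta=\theta^k$.
The later $\theta^j$ are centered and independent of the play in this block, so they contribute nothing in expectation.
Applying \eqref{eq:oneblock} conditionally on the earlier blocks gives total regret
\[
\Omega\big(\sqrt K\min\{\sqrt L,(dL)^{1/3}\}\big)=\Omega\big(\min\{\sqrt T,K^{1/6}(dT)^{1/3}\}\big)=\Omega(\rho(d,T,I)).
\]

It remains to supply the model, taking the contexts to be the menus.
Given the Gaussians, each menu is independent of the preceding play.
The joint law of the menus is determined by the set of active blocks and by the integer vectors $\sqrt m(\widetilde S_{j+1}-\widetilde S_j)$ for $j$ before the last active block.
The squared norms of these vectors sum to at most $\sum_jm(\norm{\theta^j}+1)^2\le10mK$.
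The number of possible laws is therefore at most
\[
2^Ke^{10mK}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^{mK}\le e^{12mK}\le e^I.
\]
Let $Q$ be their uniform mixture.
By the chain rule, $I_T\le I$ for every realization of the Gaussians.
This proves (i).

\emph{Small suboptimality.}
For (ii), set $m=d-1$.
In each round, offer the menu of Lemma~\ref{lem:ties}(b) with probability $\pi=\Delta\sqrt m/T\le1$, and a singleton otherwise.
Every $u$ with $\norm u\le1$ has $\E|\ip u{(c,y)}|\le6/\sqrt m$.
After the menus are divided by $100$, we thus have $\E\Delta_T(u)\le\Delta$ for every user.
Take $J=\lceil(m\Delta)^{2/3}/m\rceil$.
Since $\Delta\ge\sqrt m$, this gives $1/\gamma=\Theta((m\Delta)^{1/3})$.
Lemma~\ref{lem:signal} with $L=T$ and $p=\pi\sqrt m\,\gamma/450$ gives regret $\Omega(\min\{1/\gamma,m\Delta\gamma^2\})=\Omega((d\Delta)^{1/3})$.
\end{proof}

\section{An efficient algorithm for i.i.d.\ menus}\label{sec:iid}
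Suppose now that each menu is drawn from an unknown law $\mathcal D$, independently of the preceding play.
In this case the past menus can replace the model.
Let $\beta=1/100$, choose weights $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, and define
\[
F_t(w)\coloneqq R_t(w)-\sum_{s\le t}\epsilon_s\delta_s(w),\qquad
p_t(w)\propto\exp\big(\beta F_t(w)-\norm w^2/2\big).
\]
The function $F_t$ is concave, positively homogeneous, and $2t$-Lipschitz.
Let $\bar w_t$ be the mean of $p_t$.
In round $t$, the learner computes an estimate $\hat w_t$ with $\E\norm{\hat w_t-\bar w_{t-1}}\le1/t$ and recommends any $\hat x_t\in\argmax_{x\in\X_t}\ip{\hat w_t}x$.

Evaluating $F_t$ takes $t$ linear optimizations over past menus, and $p_t$ is a log-concave Lipschitz tilt of the standard Gaussian.
Log-concave sampling~\cite{LV} therefore provides $\hat w_t$ with $\mathrm{poly}(d,t)$ arithmetic operations and oracle calls.

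\begin{theorem}[Unknown i.i.d.\ law]\label{thm:iid}
Let $\Gamma\coloneqq\max_{\norm u\le1}F_T(u)$. Against every user,
\begin{equation}\label{eq:iid}
\E\Gamma^2=O\Big(d\sum_{t=1}^T\frac1{t\epsilon_t}+d\log^2(2dT)\Big).
\end{equation}
In particular, we have the following bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With $\epsilon_t=\min\{1,(d/t^2)^{1/3}\}$, we have $\E\max_{\norm u\le1}R_T(u)=O((dT)^{1/3})$ for all $T\ge d^2$.
\item With $\epsilon_t=\min\{1,(d\log(2T)/\Delta^2)^{1/3}\}$, every $u$ with $\E\Delta_T(u)\le\Delta$ satisfies
\[
\E R_T(u)=O\big((d\Delta\log(2T))^{1/3}+\sqrt d\log(2dT)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z_t\coloneqq\E_{w\sim\Nor(0,\Id)}e^{\beta F_t(w)}$, so that $Z_0=1$.
Since $\delta_t\ge0$,
\[
\log(Z_t/Z_{t-1})\le\log\E_{w\sim p_{t-1}}e^{\beta\ip w{x_t-\hat x_t}}.
\]
The action $\hat x_t$ is within $\norm{\hat w_t-\bar w_{t-1}}$ of optimal for $\bar w_{t-1}$.
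Lemmas~\ref{lem:mgf} and~\ref{lem:past} in Appendix~\ref{app:iid} bound the expectation of the right side by $O(d/(t\epsilon_t)+d\log(2dt)/t)$; for $t=1$ it is at most $\beta^2/2$ directly.
Hence $\E\log Z_T$ is bounded by the right side of \eqref{eq:iid}.

Next we use the scale invariance emphasized in \cite{SakaueA}.
Let $u^*$ attain $\Gamma\ge0$, and let $\mu=\Nor(\beta\Gamma u^*,T^{-2}\Id)$.
The variational inequality, homogeneity, and the Lipschitz bound give
\[
\log Z_T\ge\beta\,\E_\mu F_T-\KL(\mu\,\|\,\Nor(0,\Id))\ge\beta^2\Gamma^2-2\beta\sqrt d-\tfrac12\beta^2\Gamma^2-d\log T.
\]
This proves \eqref{eq:iid}.
Both consequences follow from $R_T(u)\le\Gamma+\sum_t\epsilon_t\delta_t(u)$.
For (i), we also use $\delta_t(u)\le1$ and the fact that $\sqrt d\log(2dT)=O((dT)^{1/3})$ for $T\ge d^2$.
\end{proof}

\section{Conclusion}
We have determined the minimax regret of contextual recommendation against arbitrary users as a function of the dimension, the horizon, and the predictability of the menus.
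For $T\ge d^2$, it equals $(dT)^{1/3}$ up to constants while the model error is $O(d)$.
It then grows as the sixth root of the error and reaches $\sqrt T$ when the error is of order $T/d$.

Two limitations remain.
Algorithm~\ref{alg:main} uses backward recursion over functions on $\R^d$, and we do not know a polynomial-time implementation, even for a known sequence of menus.
Our bound in terms of $\Delta$ is proved only for i.i.d.\ menus, requires tuning to $\Delta$, and loses logarithmic factors.
Extending it to general predictable menus is open.

\appendix
\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}
Fix $\norm v\le3$ and a projection $\Pi$ of rank $k\ge m/2$.

\textbf{Part (a).}
Take a Poisson process on $\R\times\R^m$ with intensity $me^{-mc}\,dc\otimes\Nor(0,\Id/m)$.
The menu consists of $(-28,0)$ and the finitely many points of the process in $\{|c|\le28,\norm y\le7\}$.

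Change coordinates from $(c,y)$ to $(s,y)$, where $s=c+\ip vy$ is the score.
The intensity becomes
\[
me^{-m(s-s_0)}\,ds\otimes\Nor(v,\Id/m),\qquad s_0=\norm v^2/2\in[0,4.5].
\]
With probability $1/(2e)$, exactly two points have score at least $s_0$.
Given this event, their scores are $s_0+E_1/m$ and $s_0+E_2/m$ for independent standard exponentials $E_1,E_2$.
Their marks $y,y'$ are independent $\Nor(v,\Id/m)$ vectors, independent of the scores.

The event $\{E_1\le1,\ E_1\le E_2\le E_1+m\tau\}$ has probability at least $e^{-3}m\tau$.
The variable $\norm{\Pi(y-y')}^2$ has the law of $(2/m)\chi_k^2$.
By the Paley--Zygmund inequality, it is at least $1/4$ with probability at least $3/16$.
Each of $\norm{y-v}$ and $\norm{y'-v}$ exceeds $4$ with probability at most $1/16$.
Hence, with probability at least $1/16$, we have both $\norm{\Pi(y-y')}\ge1/2$ and $\norm y,\norm{y'}\le7$.

On these events, both points have $|c|\le4.5+2+21\le28$.
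They therefore belong to the menu, have its two highest scores, and form a $\tau$-tie.
Multiplying the three probabilities gives $m\tau/(32e^4)$.

\textbf{Part (b).}
Since $\norm{\Pi y}^2\le1$ has mean at least $1/2$, we have $\Pr(\norm{\Pi y}\ge1/2)\ge1/3$.
Chebyshev's inequality gives $\Pr(|\ip vy|>9/\sqrt m)\le1/9$.
Thus, with probability at least $2/9$, we have $\norm{\Pi y}\ge1/2$ and $|\ip vy|\le9/\sqrt m$.
For such $y$, the event $|c+\ip vy|\le\tau$ has probability $\sqrt m\,\tau/10$ and gives a $\tau$-tie.\qed

\section{Lemmas for Theorem~\ref{thm:iid}}\label{app:iid}
By the Brascamp--Lieb inequality~\cite{BL}, a density proportional to $e^{f(w)-\norm w^2/2}$ with $f$ concave has covariance at most $\Id$.
This applies to every $p_t$.

A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>r)\le e^{1-r}$~\cite[Section~5]{LV}.
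The tail bound gives $\E|Y|^k\le e\,k!$.
Consequently,
\begin{equation}\label{eq:logconcave}
\Pr(Y\ge1/4)\ge1/10,\qquad\log\E e^{\lambda Y}\le3\lambda^2\quad\text{for }0\le\lambda\le\beta.
\end{equation}
For a law $p$ on $\R^d$ and an action $a\in X$, define
\[
D_X(p,a)\coloneqq\E_{w\sim p}\min\{1,\ h_X(w)-\ip wa\}.
\]
The function $w\mapsto h_X(w)-\ip wa$ is nonnegative and $1$-Lipschitz.

\begin{lemma}\label{lem:mgf}
Let $p$ be log-concave with mean $\bar w$ and covariance at most $\Id$.
Suppose that $\hat x\in X$ satisfies $\ip{\bar w}{\hat x}\ge h_X(\bar w)-\alpha$.
Then, for all $x,a\in X$,
\[
\log\E_{w\sim p}e^{\beta\ip w{x-\hat x}}\le D_X(p,a)+\alpha.
\]
\end{lemma}
\begin{proof}
The log-concave variable $\ip w{x-\hat x}$ has mean $\mu\le\alpha$ and standard deviation $s\le1$.
By \eqref{eq:logconcave}, the left side is at most $\beta\mu+3\beta^2s$.
This is at most $\alpha$ if $\mu\le-3\beta s$ or $s\le16\alpha$.

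Otherwise, both $\ip w{\hat x-a}$ and $\ip w{x-a}$ have mean at least $-\alpha-3\beta s\ge-3s/32$.
Their difference has standard deviation $s$, so one of them has standard deviation at least $s/2$.
By \eqref{eq:logconcave}, that variable is at least $s/8-3s/32=s/32$ with probability at least $1/10$.
Both variables are at most $h_X(w)-\ip wa$.
Hence $D_X(p,a)\ge s/320\ge3\beta^2s$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:past}
For every $t\ge1$,
\[
\E\min_{a\in\X_{t+1}}D_{\X_{t+1}}(p_t,a)\le\frac2t\Big(\frac d{\beta\epsilon_t}+4+2d\log(5dt^2)\Big).
\]
\end{lemma}
\begin{proof}
Write $p=p_t$, $\bar w=\bar w_t$, and $U=q-\beta F_t$, so that $p\propto e^{-U}$.
Integration by parts gives $\E_p\nabla U=0$ and $\E_p\ip{\nabla U(w)}{w-\bar w}=d$.
The first identity implies $\norm{\bar w}\le2\beta t\le t$.
The second and convexity imply $\E_pU-U(\bar w)\le d$.
The function $U$ is the sum of $\beta\sum_{s\le t}\epsilon_sh_{\X_s}$ and a convex function, so
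\begin{equation}\label{eq:gap}
\sum_{s\le t}\big(\E_ph_{\X_s}(w)-h_{\X_s}(\bar w)\big)\le\frac d{\beta\epsilon_t}.
\end{equation}

We transfer this bound from the past menus to a fresh one.
Fix a $(1/t)$-net $\mathcal C$ of the ball of radius $2\sqrt d\,t$ with $|\mathcal C|\le(5dt^2)^d$, and let $[w]$ denote a nearest net point.
Let $a_X(v)$ be the lexicographically first maximizer of $\ip v\cdot$ on $X$.
For $v,v'\in\mathcal C$, define
\[
\ell_{v,v'}(X)\coloneqq\min\{1,\ h_X(v)-\ip v{a_X(v')}\},\qquad
M\coloneqq\max_{v,v'\in\mathcal C}\Big(\frac t2\,\E_{X\sim\mathcal D}\ell_{v,v'}(X)-\sum_{s\le t}\ell_{v,v'}(\X_s)\Big).
\]
Every $[0,1]$-valued variable $\ell$ satisfies $\E e^{-\ell}\le e^{-\E\ell/2}$.
Independence of the menus gives $\E e^M\le|\mathcal C|^2$, and hence $\E M\le2d\log(5dt^2)$.

Put $D(X)\coloneqq D_X(p,a_X([\bar w]))$ and $\bar\ell(X)\coloneqq\E_{w\sim p}\ell_{[w],[\bar w]}(X)$.
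Since $\E_p\norm{w-\bar w}^2\le d$, the law $p$ has mass at most $1/t$ outside the ball.
The Lipschitz property therefore gives $|D(X)-\bar\ell(X)|\le2/t$.
It also shows that $a_X([\bar w])$ is within $1/t$ of optimal for $\bar w$, so $D(X)\le\E_ph_X(w)-h_X(\bar w)+1/t$.
Together with \eqref{eq:gap}, these bounds yield
\[
\E_{X\sim\mathcal D}D(X)\le\frac2t+\frac2t\Big(\sum_{s\le t}\bar\ell(\X_s)+M\Big)\le\frac2t\Big(\frac d{\beta\epsilon_t}+4+M\Big).
\]
Since $\X_{t+1}$ is independent of $p_t$, taking expectations proves the lemma.
\end{proof}

\end{document}
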